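# The Exact Privacy Budget of Gradient Tracking over Directed Graphs: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cumulative differential privacy budget of gradient tracking with perturbed messages over directed graphs. An agent evaluates gradients at its unperturbed state, so a change in one data sample is fed back through the curvature of its loss. We show that the full-batch budget over all smooth losses equals the value of a deterministic control problem, which depends on the network only through two weighted degrees of the agent. In dimension at least two, this gives an explicit step-size threshold. Below it, the budget grows at most linearly with the number of iterations, and the leading constant is found exactly for Gaussian noise. Above it, the budget grows exponentially at an explicit rate, with or without subsampling. We also characterize the geometric noise schedules that give a finite full-batch budget over infinite iterations, and show that subsampling can make such a budget infinite. Finally, the network can converge while an eavesdropper reconstructs an agent's data from the messages that the agent receives. This refutes the constant-step-size privacy guarantee of Chen, Wang and Zhang.

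## I. Introduction

Gradient tracking lets a network minimize an average of local objectives by exchanging two variables: a state and an estimate of the global gradient. In its push–pull form [2], the two variables travel over different directed graphs, which need only have a common root. The messages depend on the agents' data, so they are often perturbed to obtain differential privacy [3].

The usual privacy analysis fixes the transmitted messages, bounds the difference between the internal states under two adjacent datasets, and sums these bounds over time [4]. For gradient tracking, finite cumulative budgets have been obtained with decaying step-sizes [6], [7]. They have also been obtained with constant step-sizes and geometrically decaying noise, for strongly convex objectives under a restrictive adjacency relation [5], [8]. These results are sufficient conditions. In the other direction, [9], [10] show that certain perturbed algorithms cannot be both private and exactly convergent, but they do not determine the budget of a finite run.

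Chen, Wang and Zhang [1] consider a wider setting: nonconvex losses, unbounded gradients, subsampling, and directed graphs with spanning trees and self-loops. Their algorithm has three separate step-sizes, and each agent keeps part of its unperturbed state. The agent is then a feedback system driven by the messages it receives, and the stability of this system differs from the stability of the network. This suggests a question that, to our knowledge, has not been studied: *for which weights and step-sizes is the algorithm private, and what is its true budget?*

We answer this question. Table I compares the answer with earlier work, and the contributions are as follows.

- The full-batch budget is characterized exactly, for every horizon, dimension and noise schedule (Theorem 1). The main step is to realize every feasible sensitivity path by a smooth loss, along trajectories that the network actually follows.
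- A closed-form threshold separates linear from exponential growth of the budget (Theorem 2). The same analysis gives a necessary and sufficient condition for a finite budget over infinite iterations (Theorem 3).
- Convergence of the network can itself enable a reconstruction attack (Theorem 4). As a consequence, Theorem 5 and Corollary 1(ii) of [1] are false as stated. The finite budget claimed in Corollary 1(i) of [1] is recovered under a weaker condition.

**Table I. Comparison with existing privacy analyses**

| Work | Setting | Result on the budget |
|---|---|---|
| [4], [7] | Bounded gradients, decaying step-sizes | Upper bound |
| [5], [8] | Strongly convex, restricted adjacency | Upper bound under a sufficient condition |
| [9], [10] | Infinite runs | Impossibility results |
| [1] | Smooth nonconvex losses | Upper bound that omits the feedback |
| This work | Smooth nonconvex losses | Exact value, sharp threshold, exact growth rate |

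Several ideas come from earlier work. Sensitivity is treated as a system gain in [11], [12]. Optimization methods are analyzed as feedback systems in [13] and by semidefinite programs in [14]. Our rotating perturbations follow the theory of complex stability radii [15]. Specially designed nonconvex losses show the tightness of a privacy bound for centralized SGD in [16]. The attack uses the link between stabilization and feedback communication [17].

Section II states the problem, Section III gives the results, Section IV evaluates them on two examples, and Section V concludes. Most proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the $\ell_p$ norm. The $l$-th unit vector is $e_l$, the $l$-th coordinate of $x$ is $x^{(l)}$, and $\mathbf 1$ is the all-ones vector. $\Phi$ is the standard normal distribution function. For a sequence $Q=(Q_k)_{k=0}^K$ and $r>0$, let $N_r(Q)=(\sum_k r^{-2k}\|Q_k\|^2)^{1/2}$ and $N=N_1$. When $d\ge2$, the first two coordinates of $\mathbb R^d$ are identified with $\mathbb C$.

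## II. Preliminaries and problem formulation

### A. Graph theory

There are $n\ge2$ agents and two nonnegative $n\times n$ weight matrices $\mathcal R$ and $\mathcal C$. Agent $l$ receives the state of Agent $j$ if $\mathcal R_{lj}>0$, and its tracking variable if $\mathcal C_{lj}>0$. These edges $j\to l$ form the graphs $\mathcal G_{\mathcal R}$ and $\mathcal G_{\mathcal C}$. Self-loops are allowed. A *common root* is an agent that reaches every agent in $\mathcal G_{\mathcal R}$ and is reached by every agent in $\mathcal G_{\mathcal C}$.

For step-sizes $\alpha,\beta,\gamma>0$, define the weighted degrees
$$a_j=\alpha\sum_l\mathcal R_{jl},\qquad b_j=\beta\sum_l\mathcal C_{lj}.$$
Throughout, $i$ is the agent whose privacy is studied, and $a=a_i$, $b=b_i$.

**Assumption 1.** $a_j,b_j\le1$ for every $j$, and $a,b>0$.

A common root is needed only in Section III-E.

### B. Problem formulation

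Agent $j$ holds a dataset $\mathcal D_j=(\xi_{j,1},\dots,\xi_{j,D})$. The agents minimize
$$F(x)=\frac1{nD}\sum_{j=1}^n\sum_{l=1}^D\ell_j(x,\xi_{j,l}),\qquad x\in\mathbb R^d.$$

**Assumption 2.** Every gradient $\nabla\ell_j(\cdot,\xi)$ is $L$-Lipschitz, where $L>0$.

Assumptions 1 and 2 are in force throughout.

### C. Local differential privacy

We treat Laplacian noise ($p=1$), which is the model of [1], and Gaussian noise ($p=2$).

**Definition 1.** Fix $C>0$. Two datasets $\mathcal D_i,\mathcal D_i'$ are *adjacent* if they differ in one pair of samples $\xi,\xi'$, and
$$\|\nabla\ell_i(x,\xi')-\nabla\ell_i(x,\xi)\|_p\le C\quad\text{for all }x.$$
They are *affinely adjacent* if this difference also does not depend on $x$.

**Remark 1.** The definition in [1] further requires that the difference never vanish. Our exponential lower bounds and our counterexample use a constant nonzero difference, so they hold under either definition.

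An *instance* consists of losses, datasets, and a dataset $\mathcal D_i'$ adjacent to $\mathcal D_i$. The eavesdropper sees the *transcript* $\pi$ of all messages sent at iterations $0,\dots,K$. Let $P$ and $P'$ be its laws under $\mathcal D_i$ and $\mathcal D_i'$.

**Definition 2.** For $p=1$, the budget $\varepsilon_K$ is the least $\varepsilon$ such that $P'(O)\le e^\varepsilon P(O)$ for all instances and events $O$. Restricting to affinely adjacent datasets gives $\varepsilon_K^{\rm aff}$. For $p=2$, the Gaussian differential privacy budget $\mu_K$ [18] is the least $\mu$ such that $P'(O)\le\Phi(\Phi^{-1}(P(O))+\mu)$ for all instances and events.

**Problem of interest:** Determine these budgets for Algorithm 1 below, and decide whether convergence of the algorithm keeps them under control.

## III. Main results

### A. The algorithm and its sensitivity paths

**Algorithm 1** ([1], following its compact form). Fix initial states $x_{j,0}$, a sampling number $m\le D$, and noise levels $\sigma_{j,k},\tau_{j,k}>0$. At iteration $k$, Agent $j$ draws a fresh uniform batch of $m$ distinct samples, and $g_{j,k}$ is the average of their gradients at $x_{j,k}$. Starting from $y_{j,0}=g_{j,0}$, the agent broadcasts
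$$\breve x_{j,k}=x_{j,k}+\sigma_{j,k}\zeta_{j,k},\qquad \breve y_{j,k}=y_{j,k}+\tau_{j,k}\eta_{j,k},$$
and updates
$$\begin{aligned}
x_{j,k+1}&=(1-a_j)x_{j,k}-\gamma y_{j,k}+u_{j,k}, & u_{j,k}&=\alpha\textstyle\sum_l\mathcal R_{jl}\breve x_{l,k},\\
y_{j,k+1}&=(1-b_j)y_{j,k}+g_{j,k+1}-g_{j,k}+v_{j,k}, & v_{j,k}&=\beta\textstyle\sum_l\mathcal C_{jl}\breve y_{l,k}.
\end{aligned}\tag{1}$$
All noise coordinates are independent. They have density $e^{-|t|}/2$ if $p=1$, and are standard normal if $p=2$.

Write $\sigma_k=\sigma_{i,k}$, $\tau_k=\tau_{i,k}$ and $c=C/m$. Given a dataset, the batch indices and a transcript $\pi$, one can run (1) with $u$ and $v$ read from $\pi$. We call the result the *replay* of $\pi$. Its values $x_{j,k}(\pi),y_{j,k}(\pi)$ are continuous functions of the messages sent before iteration $k$.

**Definition 3.** A *path* is a sequence $(X_k,Y_k)_{k=0}^K$ of pairs of vectors in $\mathbb R^d$ generated by
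$$X_0=0,\quad Y_0=Q_0,\quad X_{k+1}=(1-a)X_k-\gamma Y_k,\quad Y_{k+1}=(1-b)Y_k+Q_{k+1}-Q_k,\tag{2}$$
$$Q_k=W_k+E_k,\qquad \|W_k\|\le L\|X_k\|,\qquad \|E_k\|_p\le c.\tag{3}$$
The path is *affine* if $E_k$ is constant. It is *strict* if, for every $k$, $\|E_k\|_p<c$ and $W_k=H_kX_k$ with $H_k$ symmetric and $\|H_k\|<L$. Its *shift* is
$$\Delta=(X_k/\sigma_k,\;Y_k/\tau_k)_{k=0}^K\in\mathbb R^{2d(K+1)}.$$
Let $S_p(K)$ be the maximum of $\|\Delta\|_p$ over paths, and $S_1^{\rm aff}(K)$ the maximum for $p=1$ over affine paths.

**Lemma 1.** For any transcript and batch indices, the replay under $\mathcal D_i'$ minus the replay under $\mathcal D_i$ is a path. It is affine if the datasets are affinely adjacent and $m=D$.

**Proof.** Let $x_k,x_k'$ be the replayed states of Agent $i$. Let $\mathsf g_k,\mathsf g_k'$ be its batch gradient maps under the two datasets. The inputs $u,v$ cancel in (1), which gives (2) with
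$$W_k=\mathsf g_k(x_k')-\mathsf g_k(x_k),\qquad E_k=\mathsf g_k'(x_k')-\mathsf g_k(x_k').$$
Assumption 2 and Definition 1 give (3). In the affine full-batch case, $E_k$ is constant. ∎

**Remark 2.** The proof of the sensitivity lemma in [1] bounds $\|Q_k\|_1$ by $C/m$. This omits $W_k$, although the two states already differ at $k=1$.

The key lemma is the converse of Lemma 1.

**Lemma 2.** Every path is a limit of strict paths, which can be taken affine if the path is affine. For a strict path with shift $\Delta$, there are instances, indexed by all large $M$, with the following properties.

(i) $F$ is strongly convex, all samples of $\mathcal D_i$ are equal, and the other agents' losses do not depend on their data. If the path is affine, the datasets are affinely adjacent.

(ii) Fix any values of the noises, and run Algorithm 1 on $\mathcal D_i'$ with the changed sample in every batch. Let $\Delta^M$ be the shift between the two replays of the resulting transcript. Then $\Delta^M\to\Delta$ as $M\to\infty$.

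**Proof.** See Appendix B. ∎

### B. Exact privacy analysis

**Theorem 1.** The following statements hold for every $K$, $d$ and noise schedule.

(i) For Laplacian noise,
$$S_1(K)-(K+1)\ln(D/m)\le\varepsilon_K\le S_1(K).$$
Moreover, $\varepsilon_K^{\rm aff}\ge S_1^{\rm aff}(K)-(K+1)\ln(D/m)$, with equality if $m=D$.

(ii) For Gaussian noise, $\mu_K\le S_2(K)$, with equality if $m=D$.

(iii) For Laplacian noise and $m=D$, the supremum over instances of the total variation distance between $P$ and $P'$ is at least $1-\exp\big(-S_1(K)/(4d(K+1))\big)$.

**Proof.** See Appendix C. ∎

**Remark 3.** The full-batch budget depends on the graphs only through $a$ and $b$. By Lemma 2(i), assuming that $F$ is strongly convex or satisfies the Polyak–Łojasiewicz condition does not reduce it. By part (iii), a budget that grows faster than $K$ means that typical transcripts distinguish the two datasets.

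**Remark 4.** For $p=2$, (3) holds exactly when some $t_k$ satisfies $t_k^2\le\|X_k\|^2$ and $\|Q_k\|^2\le L^2\|X_k\|^2+2Lct_k+c^2$. All the squared norms are linear in the Gram matrix of $Q_0,\dots,Q_K$. Hence, for $d\ge K+1$, $S_2(K)^2$ is the value of a semidefinite program.

### C. The step-size threshold

System (2) consists of two causal filters, $X=G_xQ$ and $Y=G_yQ$, where
$$G_y(z)=\frac{z-1}{z-1+b},\qquad G_x(z)=\frac{-\gamma(z-1)}{(z-1+a)(z-1+b)}.$$
Define $\Gamma_{\rm c}=(2-a)(2-b)/2$ and
$$\Gamma=\begin{cases}a\sqrt{1-b}+b\sqrt{1-a},&\text{if }ab\le4\sqrt{(1-a)(1-b)},\\ \Gamma_{\rm c},&\text{otherwise.}\end{cases}$$
Define also
$$\Omega=\{z\in\mathbb C:\ |z-1+a|\,|z-1+b|\le\gamma L|z-1|\},\qquad\rho=\max_{z\in\Omega}|z|.$$

**Lemma 3.** (i) On the unit circle, the maxima of $|G_x|$, $|G_y|$ and $\operatorname{Re}G_x$ are $\gamma/\Gamma$, $2/(2-b)$ and $\gamma/\Gamma_{\rm c}$, respectively.

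(ii) On the unit circle, $|G_x|^2$ is a concave function of $|G_y|^2$.

(iii) $\rho\ge\max\{1-a,1-b\}$. Moreover, $\rho<1$ if $\gamma L<\Gamma$, and $\rho>1$ if $\gamma L>\Gamma$.

(iv) Uniformly in $K$, all paths satisfy $\|X_k\|+\|Y_k\|=O(r^k)$ for each $r>\max\{1,\rho\}$. Affine paths do so for each $r>\rho$.

(v) If $d\ge2$, there are $c_0>0$ and an affine path with $\|X_k\|+\|Y_k\|\ge c_0\rho^k$ for all $k\ge0$.

**Proof.** See Appendix D. ∎

**Theorem 2.** Let $\sigma_k=\sigma$ and $\tau_k=\tau$, and keep all parameters fixed as $K\to\infty$.

(i) Suppose $\gamma L<\Gamma$, and let
$$\kappa=\max_{|z|=1}\frac{\big(|G_x(z)|^2/\sigma^2+|G_y(z)|^2/\tau^2\big)^{1/2}}{1-L|G_x(z)|}.$$
Then $\mu_K\le c\kappa\sqrt{K+1}$ and $\varepsilon_K\le c\kappa\sqrt{2d}\,(K+1)$. If $d\ge2$ and $m=D$, then
$$\lim_{K\to\infty}\frac{\mu_K}{\sqrt K}=c\kappa,\qquad \liminf_{K\to\infty}\frac{\varepsilon_K}{K}\ge c\max\Big\{\frac\kappa{\sqrt2},\ \frac{\gamma L\sqrt{d-1}}\tau\Big\}.$$

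(ii) If $\gamma L=\Gamma$ and $d\ge2$, then $\varepsilon_K/K\to\infty$ for every $m\le D$.

(iii) If $\gamma L>\Gamma$ and $d\ge2$, then $\varepsilon_K^{1/K}$ and $(\varepsilon_K^{\rm aff})^{1/K}$ tend to $\rho>1$ for every $m\le D$. If $m=D$, so does $\mu_K^{1/K}$.

(iv) Restrict the instances to convex losses $\ell_i(\cdot,\xi)$, in any dimension. Then $\varepsilon_K=O(K)$ if $\gamma L<\Gamma_{\rm c}$, and $\varepsilon_K$ grows exponentially if $\gamma L>\Gamma_{\rm c}$.

In particular, for general smooth losses and $d\ge2$, **$\varepsilon_K=O(K)$ if and only if $\gamma L<\Gamma$.**

**Proof.** See Appendix E. ∎

**Remark 5.** The convex threshold $\Gamma_{\rm c}$ is always at least $1/2$. For $a,b\le1/2$, the nonconvex threshold lies between $(a+b)/\sqrt2$ and $a+b$. Thus weak mixing limits the gradient step-size when the local loss is nonconvex. Part (i) also shows that a factor $\sqrt d$ is unavoidable for Laplacian noise, even though adjacency is measured in $\ell_1$.

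**Remark 6.** Self-loops increase $a$ and $b$ without changing the noise-free iteration. At $a=1$ we have $\Gamma=1-b/2$, so a self-loop in $\mathcal G_{\mathcal R}$ can always restore a linear budget when $\gamma L<1/2$. However, self-loops do not always improve privacy, as [1] suggests they do. Raising $a=b$ from $0.5$ to $0.95$ lowers $\Gamma$ from about $0.707$ to about $0.551$. For $\gamma L=0.6$, this turns a linear budget into an exponential one.

**Corollary 1.** If $\gamma L<\Gamma$, then for every noise schedule,
$$\varepsilon_K\le\frac{c\sqrt{d(K+1)}}{1-\gamma L/\Gamma}\Big[\frac\gamma\Gamma\Big(\sum_{k=0}^K\sigma_k^{-2}\Big)^{1/2}+2\Big(\sum_{k=0}^K\tau_k^{-2}\Big)^{1/2}\Big].$$

**Proof.** Lemmas A.2 and 3(i) give $N(X)\le(\gamma/\Gamma)N(Q)$ and $N(Y)\le2N(Q)/(2-b)$. By (3), $N(Q)\le LN(X)+c\sqrt{K+1}$, so
$$N(Q)\le\frac{c\sqrt{K+1}}{1-\gamma L/\Gamma}.$$
Apply $\|\cdot\|_1\le\sqrt d\|\cdot\|$, the Cauchy–Schwarz inequality and Theorem 1(i). ∎

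**Remark 7.** Scheme (S1) of [1] uses $m\asymp K^{p_m}$, $\sigma_k=(k+1)^{p_\zeta}$ and $\tau_k=(k+1)^{p_\eta}$. Assumption 4 of [1] implies $a,b,\gamma/b\to0$ and $p_\zeta,p_\eta<1/2$. Corollary 1 then gives $\varepsilon_K=O(K^{1-p_m-\min\{p_\zeta,p_\eta\}})$. The budget is therefore bounded when $p_m+\min\{p_\zeta,p_\eta\}\ge1$, which is weaker than the conditions of [1, Cor. 1(i)].

### D. Privacy over infinite iterations

We now consider one run with fixed parameters, observed forever.

**Theorem 3.** Let $d\ge2$, and use Laplacian noise with $\sigma_k=\sigma q^k$ and $\tau_k=\tau q^k$, where $q>0$.

(i) Let $m=D$. Then $\sup_K\varepsilon_K^{\rm aff}<\infty$ if and only if $q>\rho$. Also, $\sup_K\varepsilon_K<\infty$ if and only if $q>\max\{1,\rho\}$.

(ii) Let $m<D$ and $q\le1$. Then $\sup_K\varepsilon_K^{\rm aff}=\infty$. In fact, for one fixed instance with linear losses, the total variation distance between $P$ and $P'$ tends to $1$.

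**Proof.** See Appendix F. ∎

**Remark 8.** Sufficient conditions of the form in part (i) appear in [5] and, for a variant with local updates, in [8]. In the fully perturbed case $a=b=1$, $\rho$ is the positive root of $\rho^2=\gamma L(1+\rho)$. Theorem 3 gives the condition for all weights and proves that it is necessary.

**Remark 9.** Suppose $\gamma L<\Gamma$ and $\rho<q\le1$. Under affine adjacency, the full-batch algorithm is private forever, but leaving a single sample out of each batch makes the budget infinite. The tracking variable receives only gradient increments, so a constant change dies out. Subsampling switches the change on and off, and each switch is transmitted.

### E. Trade-off between privacy and convergence

The losses in Lemma 2 depend on $K$. We now show that fixed quadratic losses already leak, on networks that converge.

Let $d=1$, $m=D$ and $\ell_j(x,\xi)=\frac12h_jx^2+\xi x$, with $|h_j|\le L$ and $\xi\in[0,C]$. Let $\theta_j$ be the mean of $\mathcal D_j$. Define
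$$T(h)=\begin{bmatrix}1-a&-\gamma\\-ah&1-b-\gamma h\end{bmatrix},\qquad\det(zI-T(h))=(z-1+a)(z-1+b)+\gamma h(z-1).\tag{4}$$
With $T=T(h_i)$, the eavesdropper computes
$$\hat\theta_K=[\,h_i,\ -1\,]\sum_{k=0}^{K-1}T^{-k-1}\begin{bmatrix}u_{i,k}\\v_{i,k}+h_iu_{i,k}\end{bmatrix}.$$
This estimate uses only the parameters and the two sums that Agent $i$ receives. It does not use the agent's initial state.

**Theorem 4.** (i) If $-\gamma h_i>a+b-ab$, then both eigenvalues of $T$ have modulus greater than $1$. For every value of the noises,
$$\theta_i-\hat\theta_K=[-h_i,\ 1]\,T^{-K}[x_{i,K},\ y_{i,K}]^\top.$$

(ii) Let $i$ be a common root, let $h_i<0<\sum_jh_j$, and let $x^*$ minimize $F$. Multiply row $i$ of $\mathcal R$ and column $i$ of $\mathcal C$ by $s>0$. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0)$ and all sufficiently small $s$,
$$\max_j\mathbb E|x_{j,K}-x^*|^2\le M_0(\Lambda^{-2K}+\Sigma_K),\qquad \mathbb E|\hat\theta_K-\theta_i|^2\le M_0\Lambda^{-2K}(1+\Sigma_K).$$
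Here $\Sigma_K=\sum_{k<K}\sum_j(\sigma_{j,k}^2+\tau_{j,k}^2)$. The constants $M_0$ and $\Lambda>1$ do not depend on $K$, $D$, the data or the noise levels.

**Proof.** See Appendix G. ∎

**Remark 10.** The agent is unstable on its own, and its data act as an initial condition. To keep the agent near $x^*$, its neighbors must cancel the effect of that initial condition with growing precision, so their messages encode it. No subexponential growth of the noise prevents the attack.

Scheme (S2) of [1] uses constant step-sizes, $m=\lfloor p_m^K\rfloor+1$, and noise levels $p_\zeta^K,p_\eta^K$ with $p_\zeta,p_\eta<1$. Since $m\le D$, the datasets grow with $K$. Theorem 5 and Corollary 1(ii) of [1] assert a bounded budget when $p_m>\max\{1/p_\zeta,1/p_\eta\}$.

**Corollary 2.** There are fixed losses, weights and step-sizes satisfying all hypotheses of [1, Th. 5, Cor. 1(ii)] for which Scheme (S2) converges exponentially in mean square, while the total variation distance between $P$ and $P'$ tends to $1$. In particular, the budget is unbounded.

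**Proof.** Take the setting of Theorem 4(ii), for example on strongly connected graphs. Assumptions 1–3 of [1] hold: there is a common root, the gradients are Lipschitz in $x$ and $\xi$ with bounded variance, and $F$ is strongly convex.

Assumption 5 of [1] places strict upper bounds successively on $\beta$, $\alpha$ and $\gamma$. These bounds depend on the weights only through the degrees, the nonzero Laplacian eigenvalues and the normalized Laplacian null vectors. At $s=0$, Agent $i$ is still a common root and both zero eigenvalues are simple. The bounds are therefore positive and continuous at $s=0$. Choose $\beta$, $\alpha$ and $\gamma<\gamma_0$ to satisfy them there, and then take $s>0$ small.

Choose $p_\zeta=p_\eta=p_0$ with $1<1/p_0<p_m<\Lambda$, and let $D=m$. Then $\Sigma_K=2nKp_0^{2K}$, which gives exponential convergence. Changing one sample from $0$ to $C$ changes $\theta_i$ by $C/D$. Under either dataset, Chebyshev's inequality gives
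$$\mathbb P\big(|\hat\theta_K-\theta_i|\ge C/(2D)\big)=O\big((p_m/\Lambda)^{2K}\big).$$
Hence $\hat\theta_K$ identifies the sample with probability tending to $1$. ∎

## IV. Numerical examples

Both examples evaluate the formulas above; they are not training experiments.

### A. Effect of curvature

Take $\alpha=0.1$, $\beta=0.01$ and $\gamma=0.1$, as in the Scheme (S2) experiments of [1]. Suppose the agent's weights sum to one, so that $a=0.1$ and $b=0.01$. Then $\Gamma\approx0.109$, and the threshold is reached at $L\approx1.09$. For convex losses it is reached at $L\approx18.9$.

For $L=0.5$, the proof of Corollary 1 bounds the root mean square Euclidean norms of $X_k$ and $Y_k$ by $1.70c$ and $1.86c$. For $L=2$, $T(-L)$ has an eigenvalue above $1.077$, so $\rho^{2000}>10^{64}$. The two $\ell_1$ sensitivity bounds stated in [1] tend to $200c$ for every $L$.

### B. Reconstruction in a convergent network

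Let $n=2$, $\alpha=\beta=0.5$, $\gamma=0.1$, $h_1=-1$, $h_2=2$, and
$$\mathcal R=\mathcal C^\top=\begin{bmatrix}0&0.06\\1&0\end{bmatrix}.$$
In the variable $w=z-1$, the characteristic polynomial of the network is
$$w\,(w^3+1.16w^2+0.1729w+0.02509).$$
The root $z=1$ corresponds to the conserved quantity $\sum_j(y_{j,k}-g_{j,k})$. The other roots have $|z|<0.938$, so the noise-free network converges exponentially.

For Agent 1, $T$ has two complex eigenvalues of modulus $\sqrt{1.0409}$. The reconstruction error is therefore at most a constant times $1.0409^{-K/2}\|(x_{1,K},y_{1,K})\|$. At $K=2000$, the exponential factor is about $4\times10^{-18}$.

## V. Conclusion

The privacy of gradient tracking is governed by a feedback loop inside each agent. We have determined the resulting full-batch budget, the threshold between linear and exponential growth, and the geometric noise schedules that are private forever. We have also shown that convergence of the network does not control this loop.

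Two quantities remain undetermined. One is a closed form for the nonconvex threshold when $d=1$, where $\gamma L<\Gamma$ is still sufficient. The other is the exact gain from subsampling below the threshold.

## Appendix A. Useful lemmas

**Lemma A.1.** For any $r,\nu>0$, there is a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to $1$ near $0$ and to $0$ for $\|x\|\ge r$, such that
$$\big\|\nabla^2\big(\tfrac12\chi(x)\,x^\top Hx\big)\big\|\le(1+3\nu)\|H\|,\qquad \big\|\nabla\big(\chi(x)\,E^\top x\big)\big\|_p\le(1+\sqrt d\,\nu)\|E\|_p$$
for all $x$, all symmetric $H$, all vectors $E$ and $p\in\{1,2\}$.

**Proof.** Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(x)=\phi(J^{-1}\ln(r/\|x\|))$ and $\chi(0)=1$. For large $J$, we have $\|x\|\|\nabla\chi\|\le\nu$ and $\|x\|^2\|\nabla^2\chi\|\le\nu$. The product rule gives both bounds. ∎

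**Lemma A.2.** Let $G$ be a proper rational function with all poles in $|z|<r$. Then $N_r(GQ)\le\max_{|z|=r}|G(z)|\,N_r(Q)$. If $r=1$ and $Q\ne0$, then also
$$N(GQ)^2\le\operatorname{av}_Q(|G|^2)\,N(Q)^2,\qquad\sum_{k=0}^K\langle Q_k,(GQ)_k\rangle=\operatorname{av}_Q(\operatorname{Re}G)\,N(Q)^2.$$
Here $\operatorname{av}_Q$ is the average over the unit circle with weight proportional to $\|\sum_kQ_kz^{-k}\|^2$.

**Proof.** Set $Q_k=0$ for $k>K$ and apply Parseval's identity on $|z|=r$. Truncating the output at $K$ can only reduce its norm. ∎

## Appendix B. Proof of Lemma 2

**Step 1: approximation by strict paths.** If $\|W\|\le L\|X\|$, then $W=HX$ for some symmetric $H$ with $\|H\|\le L$. Indeed, take $H=0$ if $W=0$. Otherwise take $\|W\|/\|X\|$ times the identity or a Householder reflection, chosen to map $X/\|X\|$ to $W/\|W\|$. Given a path, replace $(H_k,E_k)$ by $(tH_k,tE_k)$ and let $t\uparrow1$. The resulting strict paths converge to it.

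From now on, fix a strict path and a small $\nu>0$.

**Step 2: a run that never revisits a point.** For a smooth function $f$, define its *reference run* as Algorithm 1 with no noise and zero initial states, where Agent $i$ has the loss $f$ and every other agent has the loss $\frac L2\|x\|^2$. Let $\bar x_k$ be the states of Agent $i$. We construct $f_0$ with $\sup\|\nabla^2f_0\|<\nu$ for which $\bar x_0,\dots,\bar x_K$ are distinct.

Start from $f_0=0$, and suppose that $\bar x_0,\dots,\bar x_k$ are distinct. Choose a smooth compactly supported function $\omega$ that vanishes near $\bar x_0,\dots,\bar x_{k-1}$ and has $\nabla\omega(\bar x_k)\ne0$. Adding $t\omega$ to $f_0$ leaves all states $x_{j,l}$ with $l\le k$ unchanged. It changes $y_{i,k}$ by $t\nabla\omega(\bar x_k)$, and hence moves $\bar x_{k+1}$ by $-\gamma t\nabla\omega(\bar x_k)$. All but finitely many $t$ make $\bar x_{k+1}$ a new point, and a small $t$ preserves the Hessian bound. Induction gives $f_0$.

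**Step 3: prescribing the curvature.** Take $\chi$ from Lemma A.1, with $r$ less than half the minimum distance between the points $\bar x_k$. Define
$$f(x)=f_0(x)+\frac12\sum_{k=0}^K\chi(x-\bar x_k)\,(x-\bar x_k)^\top\big(H_k-\nabla^2f_0(\bar x_k)\big)(x-\bar x_k),$$
$$\psi(x)=m\sum_{k=0}^K\chi(x-\bar x_k)\,E_k^\top(x-\bar x_k).$$
For an affine path, use $\psi(x)=mE_0^\top x$ instead.

Since $\nabla f(\bar x_k)=\nabla f_0(\bar x_k)$, the reference run is unchanged. Moreover, $\nabla^2f(\bar x_k)=H_k$ and $\nabla\psi(\bar x_k)=mE_k$. The supports are disjoint and the path is strict. Thus, for small enough $\nu$,
$$\sup\|\nabla^2f\|\le\nu+(1+3\nu)\big(\max_k\|H_k\|+\nu\big)<L,\qquad\sup\|\nabla\psi\|_p\le C.$$

**Step 4: scaling.** Keep the other agents' losses, and set
$$\ell_i(x,\xi)=M^2f(x/M)+\xi M\psi(x/M),\qquad\xi\in[0,1].$$
Let $\mathcal D_i=(0,\dots,0)$ and $\mathcal D_i'=(1,0,\dots,0)$. The gradient difference is $\nabla\psi(x/M)$, so the datasets are adjacent. For large $M$, the Hessian $\nabla^2f+\xi\nabla^2\psi/M$ has supremum norm less than $L$. This gives Assumption 2 and, since $n\ge2$, the strong convexity of $F$. Part (i) follows.

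For part (ii), divide all states, tracking variables and messages by $M$. The recursion becomes that of the reference run, except for the initial states, the noises and the $\psi$ term, all of which are $O(1/M)$. By induction on $k$, the scaled transcript converges to the reference transcript. In the same way, both replays satisfy $x_k/M\to\bar x_k$ and $x_k'/M\to\bar x_k$.

The difference between the two replayed gradients is
$$M\big[\nabla f(x_k'/M)-\nabla f(x_k/M)\big]+\tfrac1m\nabla\psi(x_k'/M)=H_k^M(x_k'-x_k)+E_k^M.$$
Here $H_k^M$ is the average of $\nabla^2f$ on the segment from $x_k/M$ to $x_k'/M$, and $E_k^M=\nabla\psi(x_k'/M)/m$. Thus $H_k^M\to H_k$ and $E_k^M\to E_k$. The solution of (2) is continuous in these coefficients, so $\Delta^M\to\Delta$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: upper bounds.** Fix all batch indices, whose law does not depend on the data. The density of $\pi$ is the product, over agents and iterations, of the noise densities at the message minus the replayed variable. Only the factors of Agent $i$ depend on its dataset.

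Let $Z(\pi)$ be the vector of that agent's residuals under $\mathcal D_i$, divided by the noise levels. Under $P$, it consists of independent standard noises. Under $\mathcal D_i'$, the residual vector is $Z-\Delta$. By Lemma 1, $\|\Delta(\pi)\|_p\le S_p(K)$ for every $\pi$.

For $p=1$, the log-likelihood ratio is $\|Z\|_1-\|Z-\Delta\|_1\le S_1(K)$. Averaging over the batches gives $\varepsilon_K\le S_1(K)$. For affine adjacency and $m=D$, the same argument gives $\varepsilon_K^{\rm aff}\le S_1^{\rm aff}(K)$.

For $p=2$, we use fully adaptive Gaussian composition [19], and include its short proof. Write $S=S_2(K)$. The log-likelihood ratio is $\langle\Delta,Z\rangle-\|\Delta\|^2/2$, and the $k$-th block of $\Delta$ depends only on earlier messages. Append one more observation, normal with variance $1$, whose mean is $0$ under $P$ and $(S^2-\|\Delta\|^2)^{1/2}$ under $P'$.

The log-likelihood ratio now has the form $U-S^2/2$. Successive conditioning gives $\mathbb E_Pe^{tU-t^2S^2/2}=1$ for every real $t$, so $U$ is normal with mean $0$ and variance $S^2$. The Neyman–Pearson lemma gives $P'(O)\le\Phi(\Phi^{-1}(P(O))+S)$. The right side is concave in $P(O)$, so the inequality survives averaging over the batches.

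**Step 2: the lower bounds in (i).** Take a strict path and its instances from Lemma 2. Let $\pi^M$ be the transcript of Lemma 2(ii) with all noises equal to zero. The density under $\mathcal D_i$ does not depend on the batches. Under $\mathcal D_i'$, the changed sample belongs to all batches with probability $(m/D)^{K+1}$. Hence the density ratio at $\pi^M$ is at least
$$(m/D)^{K+1}\exp\|\Delta^M\|_1.$$
Both densities are positive and continuous, so $e^{\varepsilon_K}$ is at least this number. Let $M\to\infty$ and take the supremum over strict paths. Affine paths give the bound for $\varepsilon_K^{\rm aff}$.

**Step 3: the lower bounds in (ii) and (iii).** Let $m=D$, and use the same instances with $\Delta\ne0$. Under $P'$, $Z(\pi)$ equals the true noise vector plus $\Delta^M$. By Lemma 2(ii), it converges almost surely to the noise vector plus $\Delta$.

For $p=2$, take $O=\{\langle\Delta,Z\rangle>0\}$. Then $P(O)=1/2$ and $P'(O)\to\Phi(\|\Delta\|)$, so $\mu_K\ge\|\Delta\|$.

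For $p=1$, some coordinate satisfies $|\Delta_l|\ge\|\Delta\|_1/(2d(K+1))$. Take $O=\{\operatorname{sign}(\Delta_l)Z_l>|\Delta_l|/2\}$. Then $P'(O)-P(O)\to1-e^{-|\Delta_l|/2}$.

Taking suprema over strict paths completes the proof. ∎

## Appendix D. Proof of Lemma 3

**Step 1: part (i).** For $|z|=1$, put $t=|z-1|^2\in[0,4]$. Then $\operatorname{Re}(z-1)=-t/2$ and $|z-1+a|^2=a^2+(1-a)t$. Both filters vanish at $t=0$. For $t>0$,
$$|G_y|^2=\frac t{b^2+(1-b)t},\qquad\frac{\gamma^2}{|G_x|^2}=\frac{a^2b^2}t+a^2(1-b)+b^2(1-a)+(1-a)(1-b)t.$$
The first expression increases to $4/(2-b)^2$. The second is minimized at $t=ab/\sqrt{(1-a)(1-b)}$ if this point is at most $4$, and at $t=4$ otherwise. In both cases its minimum is $\Gamma^2$.

Next, $-\gamma/G_x=(z-1)+a+b+ab/(z-1)$ and $\operatorname{Re}(1/(z-1))=-1/2$. Therefore
$$\operatorname{Re}G_x=\gamma\cdot\frac t{a^2+(1-a)t}\cdot\frac{t/2-(a+b-ab/2)}{b^2+(1-b)t}.$$
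Both fractions increase with $t$. The first is nonnegative, and the second is positive at $t=4$. The maximum is thus attained at $t=4$, where it equals $\gamma/\Gamma_{\rm c}$.

**Step 2: part (ii).** Put $w=|G_y|^2$. Then $1-(1-b)w>0$, and for $w>0$,
$$|G_x|^2=\gamma^2\Big(\frac{a^2}w+\frac{(1-a)b^2}{1-(1-b)w}\Big)^{-1}.$$
This is a multiple of a weighted harmonic mean of two positive affine functions of $w$, so it is concave. Continuity covers $w=0$.

**Step 3: part (iii).** The set $\Omega$ is compact. It contains $1-a$ and $1-b$, but not $1$. The function $G_x$ is analytic on $|z|\ge1$ and vanishes at infinity. If $\gamma L<\Gamma$, the maximum principle gives $L|G_x|<1$ on this region, so $\rho<1$. If $\gamma L>\Gamma$, then $\Omega$ contains a neighborhood of a point of the unit circle, so $\rho>1$.

**Step 4: part (iv).** Let $r>\rho$. Both poles lie in $|z|<r$, and $\vartheta=L\max_{|z|=r}|G_x|<1$. By (3) and Lemma A.2,
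$$N_r(X)\le\frac{N_r(G_xE)}{1-\vartheta},\qquad N_r(Y)\le N_r(G_yE)+L\max_{|z|=r}|G_y|\,N_r(X).$$
If $r>1$, then $N_r(E)$ is bounded uniformly in $K$, and so are the right sides.

If $E_k$ is constant, its transform is $E_0z/(z-1)$. The factor $z-1$ in each filter cancels this pole. The responses $G_xE$ and $G_yE$ then have poles only at $1-a$ and $1-b$, so the right sides are uniformly bounded for every $r>\rho$. A uniform bound on $N_r(X)+N_r(Y)$ gives the claim.

**Step 5: part (v).** Choose $z_0\in\Omega$ with $|z_0|=\rho$, and put
$$\lambda=-\frac{(z_0-1+a)(z_0-1+b)}{\gamma(z_0-1)}.$$
Then $|\lambda|\le L$. In the plane $\mathbb C$, take $W_k=\lambda X_k$ and $E_k=c$. This is an affine path, and (2) gives
$$[X_k,\ Y_k]^\top=T(\lambda)^k[0,\ c]^\top.\tag{5}$$
By (4), $z_0$ is an eigenvalue of $T(\lambda)$. A corresponding left eigenvector has a nonzero second entry, because the upper right entry of $T(\lambda)$ is $-\gamma\ne0$. Multiplying (5) by this eigenvector proves the bound. ∎

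## Appendix E. Proof of Theorem 2

**Step 1: upper bounds in (i).** Take a path with $Q\ne0$. By continuity, some $z_0$ on the unit circle satisfies $|G_y(z_0)|^2=\operatorname{av}_Q(|G_y|^2)$. Lemma 3(ii) and Jensen's inequality give $\operatorname{av}_Q(|G_x|^2)\le|G_x(z_0)|^2$. By Lemma A.2,
$$N(X)\le|G_x(z_0)|N(Q),\qquad N(Y)\le|G_y(z_0)|N(Q).$$
Since $N(Q)\le LN(X)+c\sqrt{K+1}$, it follows that
$$N(Q)\le\frac{c\sqrt{K+1}}{1-L|G_x(z_0)|}.$$
Hence $\|\Delta\|\le c\kappa\sqrt{K+1}$ and $\|\Delta\|_1\le c\kappa\sqrt{2d}\,(K+1)$. Apply Theorem 1.

**Step 2: attaining $\kappa$.** Let $z_0$ attain $\kappa$; then $z_0\ne1$. For $p=2$, take
$$E_k=cz_0^k,\qquad W_k=\lambda X_k,\qquad\lambda=L\,\overline{G_x(z_0)}/|G_x(z_0)|.$$
The transfer functions from $E$ to $X$ and $Y$ are $G_x/(1-\lambda G_x)$ and $G_y/(1-\lambda G_x)$. Their poles are roots of the polynomial (4) with $h=\lambda$. These roots lie in $\Omega$, and hence inside the unit disc. Consequently,
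$$(X_k,Y_k)=\frac{cz_0^k}{1-L|G_x(z_0)|}\big(G_x(z_0),G_y(z_0)\big)+o(1).$$
Together with Step 1, this gives $S_2(K)/\sqrt K\to c\kappa$. Dividing the path by $\sqrt2$ gives a path for $p=1$, so
$$\liminf_{K\to\infty}S_1(K)/K\ge c\kappa/\sqrt2.\tag{6}$$

**Step 3: the factor $\sqrt{d-1}$.** Take $E_k=\pm ce_1$ and $W_0=0$. For $k\ge1$, take
$$W_k=\pm\frac{\gamma Lc}{\sqrt{d-1}}(e_2+\dots+e_d).$$
The coordinate $X_{k+1}^{(1)}$ equals $-\gamma E_k^{(1)}$ plus a term determined earlier. Choose the sign of $E_k$ so that $|X_{k+1}^{(1)}|\ge\gamma c$. Then (3) holds.

The last $d-1$ coordinates of $Y_k$ are equal. Each is the corresponding coordinate of $W_k$ plus a term determined earlier. Choose the sign of $W_k$ so that these two terms do not cancel. Then $\|Y_k\|_1\ge\gamma Lc\sqrt{d-1}$ for $k\ge1$. With Step 2 and Theorem 1, this proves (i).

**Step 4: parts (ii) and (iii).** The quantity $S_1(K)$ is nondecreasing in $L$, and $\kappa\to\infty$ as $L\uparrow\Gamma/\gamma$. Thus (6) and Theorem 1(i) give (ii).

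If $\gamma L>\Gamma$, Lemma 3(iii)–(v) show that the $K$-th roots of $S_1(K)$, $S_1^{\rm aff}(K)$ and $S_2(K)$ tend to $\rho>1$. The term $(K+1)\ln(D/m)$ is negligible in comparison, so Theorem 1 gives (iii).

**Step 5: part (iv).** The gradient of a convex $L$-smooth function is cocoercive. The path in Lemma 1 therefore satisfies $\|W_k\|^2\le L\langle W_k,X_k\rangle$. Since $W=Q-E$, Lemmas A.2 and 3(i) give
$$N(Q)^2-2N(Q)N(E)\le N(W)^2\le\frac{\gamma L}{\Gamma_{\rm c}}N(Q)^2+\frac{\gamma L}\Gamma N(E)N(Q).$$
If $\gamma L<\Gamma_{\rm c}$, then $N(Q)=O(\sqrt K)$. Hence $\|\Delta\|_1=O(K)$, and Step 1 of Appendix C gives $\varepsilon_K=O(K)$.

If $\gamma L>\Gamma_{\rm c}$, take $\ell_i(x,\xi)=\frac L2\|x\|^2+\xi Cx^{(1)}$, with the datasets and other losses of Appendix B. When the changed sample is in every batch, the first coordinates of the replay difference satisfy (5) with $\lambda=L$. At $z=-1$, the polynomial (4) equals $2(\Gamma_{\rm c}-\gamma L)<0$, so it has a root below $-1$. The left eigenvector argument following (5) shows that the difference grows exponentially. The density comparison in Step 2 of Appendix C completes the proof. ∎

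## Appendix F. Proof of Theorem 3

**Step 1: part (i).** By Theorem 1, each full-batch budget is the maximum, over the corresponding class of paths, of
$$\sum_{k=0}^Kq^{-k}\big(\|X_k\|_1/\sigma+\|Y_k\|_1/\tau\big).$$
Lemma 3(iv), with $r$ slightly less than $q$, gives both sufficient conditions. Lemma 3(v) shows that both budgets diverge when $q\le\rho$.

For general adjacency, take $W_k=0$ and $E_k=\pm ce_1$, with signs chosen successively so that $|Y_k^{(1)}|\ge c$. The sum then diverges whenever $q\le1$.

**Step 2: part (ii).** Take $\ell_i(x,\xi)=\xi Cx^{(1)}$, zero losses for the other agents, and the datasets of Appendix B. Let $I_k$ indicate that the changed sample is in batch $k$. These indicators are independent, with mean $\vartheta=m/D\in(0,1)$.

Write $Y_k$ for the first coordinate of the difference between the replayed tracking variables. It satisfies
$$Y_0=cI_0,\qquad Y_{k+1}-(1-b)Y_k=c(I_{k+1}-I_k).$$
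Thus $|Y_k|\le c/b$, and the sequence is independent of the noises. Also, $2(Y_k^2+Y_{k+1}^2)\ge c^2(I_{k+1}-I_k)^2$. By the law of large numbers,
$$\liminf_{K\to\infty}\frac1{K+1}\sum_{k=0}^KY_k^2\ge\frac{c^2\vartheta(1-\vartheta)}2>0\quad\text{a.s.}$$

The replay under $\mathcal D_i$ does not depend on the batches, so the eavesdropper can compute $R_k=\breve y_{i,k}^{(1)}-y_{i,k}^{(1)}(\pi)$. This residual is $\tau_k\eta_{i,k}^{(1)}$ under $P$, and $\tau_k\eta_{i,k}^{(1)}+Y_k$ under $P'$. Consider the statistic
$$\frac1{K+1}\sum_{k=0}^K(R_k^2-2\tau_k^2).$$
Since $\tau_k\le\tau$, Chebyshev's inequality shows that it tends to $0$ in probability under $P$. Under $P'$, it differs from $(K+1)^{-1}\sum_kY_k^2$ by a term tending to $0$ in probability. A fixed threshold therefore distinguishes $P$ from $P'$ with vanishing error. ∎

## Appendix G. Proof of Theorem 4

**Step 1: part (i).** The hypothesis gives
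$$\det T=(1-a)(1-b)-\gamma h_i>1,\qquad\operatorname{tr}T=2-a-b-\gamma h_i>0.$$
Nonreal eigenvalues have modulus $\sqrt{\det T}>1$. Real eigenvalues are both positive. They lie on the same side of $1$ because $\det(I-T)=ab>0$, and so both exceed $1$.

Since $g_{i,k}=h_ix_{i,k}+\theta_i$, (1) becomes
$$\begin{bmatrix}x_{i,k+1}\\y_{i,k+1}\end{bmatrix}=T\begin{bmatrix}x_{i,k}\\y_{i,k}\end{bmatrix}+\begin{bmatrix}u_{i,k}\\v_{i,k}+h_iu_{i,k}\end{bmatrix}.$$
Multiply by $T^{-k-1}$, sum over $k<K$, and use $\theta_i=y_{i,0}-h_ix_{i,0}$. This gives the identity.

**Step 2: the network recursion.** Use the weights scaled by $s$, and put
$$A=I-\operatorname{diag}(a_j)+\alpha\mathcal R,\qquad B=I-\operatorname{diag}(b_j)+\beta\mathcal C,\qquad H=\operatorname{diag}(h_j).$$
Then $A$ and $B^\top$ are row-stochastic. Stack the agents' variables, and let $\tilde x_k=x_k-x^*\mathbf 1$ and $\omega_k=y_k-H\tilde x_k$. By (1),
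$$\begin{bmatrix}\tilde x_{k+1}\\\omega_{k+1}\end{bmatrix}=\mathcal A\begin{bmatrix}\tilde x_k\\\omega_k\end{bmatrix}+\mathsf n_k,\qquad\mathcal A=\begin{bmatrix}A-\gamma H&-\gamma I\\(B-I)H&B\end{bmatrix}.$$
The vectors $\mathsf n_k$ are independent and centered, with $\mathbb E\|\mathsf n_k\|^2=O(\sum_j(\sigma_{j,k}^2+\tau_{j,k}^2))$.

The matrix $\mathcal A$ preserves $\mathbf 1^\top\omega$, so $\mathcal U=\{(\tilde x,\omega):\mathbf 1^\top\omega=0\}$ is invariant. The initial vector is bounded uniformly in the data. It belongs to $\mathcal U$, since $\mathbf 1^\top\omega_0=\sum_j(h_jx^*+\theta_j)=0$.

**Step 3: stability on $\mathcal U$.** First let $s=0$. In each of the Markov chains $A$ and $B^\top$, state $i$ is absorbing and reachable from every state. Both matrices therefore have the simple eigenvalue $1$, with all other eigenvalues inside the unit disc. Also, $e_i^\top A=e_i^\top$ and $Be_i=e_i$.

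At $\gamma=0$, the restriction $\mathcal A|_{\mathcal U}$ is block triangular. Its only eigenvalue outside the open unit disc is the simple eigenvalue $1$. With $\bar h=\sum_jh_j$, the corresponding left and right eigenvectors are
$$(e_i,\ 0)\qquad\text{and}\qquad(\mathbf 1,\ \bar he_i-H\mathbf 1),$$
and their inner product is $1$. The derivative of this eigenvalue with respect to $\gamma$ is therefore
$$-e_i^\top\big(H\mathbf 1+\bar he_i-H\mathbf 1\big)=-\bar h<0.$$
Hence $\mathcal A|_{\mathcal U}$ has spectral radius less than $1$ for all $\gamma$ in some interval $(0,\gamma_0)$.

Fix such a $\gamma$. By continuity, the spectral radius remains less than $1$ for small $s>0$. The hypothesis of part (i) also holds for small $s$, since $a,b\to0$ and $-\gamma h_i>0$.

**Step 4: the two bounds.** On the full space, $\mathcal A$ has one additional eigenvalue, equal to $1$. This eigenvalue is simple, so the powers of $\mathcal A$ are bounded. Choose $\Lambda>1$ such that $1/\Lambda$ exceeds the spectral radii of both $\mathcal A|_{\mathcal U}$ and $T^{-1}$. Independence of the noises gives
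$$\mathbb E\|\tilde x_K\|^2+\mathbb E\|\omega_K\|^2=O(\Lambda^{-2K}+\Sigma_K).$$
This is the first bound. It also implies $\mathbb E(x_{i,K}^2+y_{i,K}^2)=O(1+\Sigma_K)$. Since $\|T^{-K}\|=O(\Lambda^{-K})$, part (i) gives the second bound. ∎

## References

[1] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private gradient-tracking-based distributed stochastic optimization over directed graphs," arXiv:2501.06793. Statement numbers refer to the version formulated with local differential privacy.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[4] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *Proc. ICDCN*, 2015.

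[5] T. Ding, S. Zhu, J. He, C. Chen, and X. Guan, "Differentially private distributed optimization via state and direction perturbation in multiagent systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] Y. Wang and A. Nedić, "Tailoring gradient methods for differentially private distributed optimization," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[7] Z. Chen and Y. Wang, "Locally differentially private gradient tracking for distributed online learning over directed graphs," arXiv:2310.16105.

[8] M. Maithripala, C. Qiu, and Z. Lin, "Communication-efficient differentially private gradient tracking for distributed optimization via local updates," arXiv:2610.04854, 2026.

[9] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[10] L. Huang, J. Wu, D. Shi, S. Dey, and L. Shi, "Differential privacy in distributed optimization with gradient tracking," *IEEE Trans. Autom. Control*, vol. 69, 2024.

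[11] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[14] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, vol. 145, 2014.

[15] D. Hinrichsen and A. J. Pritchard, *Mathematical Systems Theory I*. Springer, 2005.

[16] M. S. M. S. Annamalai, "It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss," in *Proc. AISec*, 2024.

[17] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

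[18] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[19] A. Smith and A. Thakurta, "Fully adaptive composition for Gaussian differential privacy," arXiv:2210.17520, 2022.
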